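# THE EXACT EFFECT OF A BIASED LINE SEARCH ON A THREE-TERM CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term conjugate gradient methods of Narushima, Yabe, and Ford give sufficient descent whatever the line search does. We ask whether the conjugate gradient rate can also survive an inaccurate line search. Consider the member with the Fletcher–Reeves parameter and the orthogonal projection, applied to a strictly convex quadratic with condition number $\kappa$. Let every step be $1+\eta$ times the exact one, where $0<|\eta|<1$. We prove that its residual polynomials and relative function errors are exactly those of the conjugate gradient method for an explicit measure, in which each eigenvalue is spread over an interval. Hence the Chebyshev bound holds with $\sqrt\kappa$ multiplied by $(1+|\eta|)/(1-|\eta|)$, and this factor is best possible over all dimensions. The order $\sqrt\kappa$ persists for strong Wolfe steps whose errors have bounded total variation. With periodic restarts, arbitrary strong Wolfe steps with tolerance $\sigma\le 1/2$ give the iteration bound $O((\sqrt\kappa+\sigma\kappa)\log(1/\varepsilon))$. These last two results hold globally for quadratics, and near the minimizer for smooth strongly convex functions with a Lipschitz Hessian. In contrast, the corresponding Polak–Ribière member with a small constant step factor, and the multistep member with exact steps, can need order $\kappa$ iterations.

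**Key words.** three-term conjugate gradient method, inexact line search, rate of convergence, orthogonal polynomials

**AMS subject classifications.** 90C30, 65K05, 65F10

## 1. Introduction.

We study how line search errors affect the speed of conjugate gradient methods for the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n,$$

where $f$ is smooth and has gradient $g$. The iterates are

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\qquad d_0=-g_0. \tag{1.1}$$

We write $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$, and $F_k=f(x_k)-\min f$. The norm is Euclidean.

Hestenes and Stiefel [10] introduced the directions $d_k=-g_k+\beta_kd_{k-1}$ for strictly convex quadratics. With exact line searches their method satisfies

$$F_k\le 4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}F_0, \tag{1.2}$$

where $\kappa$ is the condition number of the Hessian. Thus it halves the error in $O(\sqrt\kappa)$ iterations, whereas steepest descent can need order $\kappa$. Fletcher and Reeves [7] carried the method over to general functions. The parameters that appear below are

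$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},$$

and a superscript $+$ denotes the positive part. In practice the step is only required to satisfy conditions such as the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{1.3}$$

with $0<\delta<\sigma<1$. The next direction may then point uphill.

Narushima, Yabe, and Ford [15] removed this difficulty with the family

$$d_k=-g_k+\beta_k(g_k^Tp_k)^\dagger\{(g_k^Tp_k)d_{k-1}-(g_k^Td_{k-1})p_k\},\qquad k\ge1. \tag{1.4}$$

Here $p_k$ is a free vector, $a^\dagger=1/a$ for $a\ne0$, and $0^\dagger=0$. For all step sizes, every member satisfies

$$g_k^Td_k=-\|g_k\|^2. \tag{1.5}$$

With $p_k=g_k$, the choice $\beta_k^{FR}$ gives the method of Zhang, Zhou, and Li [21], which we call 3FR, and the choice $\beta_k^{PR}$ gives the method of Cheng [2]. The multistep method of [15] uses $p_k=d_{k-2}$. Al-Baali, Narushima, and Yabe [1] later enlarged the family. These papers prove global convergence, but they leave open what becomes of (1.2) when the steps are inexact.

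Several authors have treated related questions. Lenard proved linear convergence [12] and, with restarts, $n$-step quadratic convergence [13] under restrictions on the line search errors. Neumaier, Kimiaei, and Azmi [17] proved linear convergence for a restarted method with the directions of [21]. Dixon [6] and Nazareth [16] recovered finite termination without exact searches by using different recurrences and correction steps. Karimi and Vavasis [11] obtained the order $\sqrt\kappa$ for smooth strongly convex functions, with steps that are exact on quadratics and a switch to accelerated gradient steps. For exact searches, Crowder and Wolfe [3] and Powell [18] showed that a wrong initial direction can reduce finite termination to linear convergence, and Das Gupta et al. [5] gave worst-case bounds for strongly convex functions. Raydan and Svaiter [19] studied relaxed steps for steepest descent. We know of no published bound of order $\sqrt\kappa$ for the methods of [2, 4, 15, 21], even on quadratics, when the relative error of the steps is a fixed nonzero number.

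In this paper we solve that case exactly for 3FR. On a quadratic, a constant relative error acts like an *exact* line search on another problem, whose spectrum is a union of explicitly known intervals. The closest earlier idea is that of Greenbaum [9], who related finite precision conjugate gradients to exact conjugate gradients for a larger matrix with tightly clustered eigenvalues. Her result concerns tiny perturbations. Ours is an identity, valid for every constant step factor in $(0,2)$ and for all iterations, and it gives the sharp replacement for (1.2).

Section 2 proves the identity and the sharp rate. Section 3 treats varying errors and, locally, nonquadratic functions. Section 4 shows that two other members of (1.4) can lose the conjugate gradient rate.

## 2. Three-term Fletcher–Reeves method with a constant line search error.

Section 2.1 puts the method in a symmetric form. Section 2.2 constructs the equivalent exact problem, and section 2.3 derives the rate of convergence.

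### 2.1. A symmetric form of the method.

As long as $g_k\ne0$, define

$$z_k=\frac{d_k}{\|g_k\|^2},\qquad \eta_k=g_{k+1}^Tz_k,\qquad \omega_k=1+\eta_k.$$

By (1.5) we have $g_k^Tz_k=-1$, and the second condition in (1.3) reads $|\eta_k|\le\sigma$. The 3FR direction is $d_{k+1}=-\omega_kg_{k+1}+\beta_{k+1}^{FR}d_k$. As noted in [15], it is a multiple of the Dai–Yuan direction [4]. The multiple is positive when $\omega_k>0$, so our results on 3FR also hold for the Dai–Yuan method.

**LEMMA 2.1.** *The method* 3FR *satisfies $z_0=-g_0/\|g_0\|^2$ and*

$$z_{k+1}=z_k-\omega_k\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \|z_{k+1}\|^2=\|z_k\|^2+\frac{1-\eta_k^2}{\|g_{k+1}\|^2}. \tag{2.1}$$

*If $f$ is quadratic with positive definite Hessian $A$, then $\alpha_k$ is $\omega_k$ times the exact step, and*

$$g_{k+1}=g_k+\omega_k\frac{Az_k}{z_k^TAz_k}. \tag{2.2}$$

*Proof.* Dividing the formula for $d_{k+1}$ by $\|g_{k+1}\|^2$ gives the first relation. The second follows from $\omega_k^2-2\omega_k\eta_k=1-\eta_k^2$. For a quadratic, $g_{k+1}=g_k+\alpha_k\|g_k\|^2Az_k$. Taking the inner product with $z_k$ gives $\alpha_k\|g_k\|^2z_k^TAz_k=\omega_k$, which proves the remaining claims. □

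In the rest of this section we work under the following assumption.

*Assumption* 2.1.

1. The function $f$ is quadratic with minimizer $x^*\ne x_0$. The eigenvalues of its Hessian $A$ lie in $[m,L]$, where $m>0$, and $\kappa=L/m$.
2. We have $\eta_k=\eta$ for all $k$, where $0<|\eta|<1$.

A constant error arises naturally. The restrictions of a quadratic to descent rays all coincide after a rescaling of the step and an increasing affine change of the function values. Hence any deterministic rule that sees only this restriction, and respects these changes, has a constant error. For example, the longest step satisfying the first condition in (1.3) has $\eta=1-2\delta$, and the shortest step satisfying the second has $\eta=-\sigma$. Backtracking from a fixed trial step is not such a rule.

We use the notation

$$\omega=1+\eta,\qquad \theta=\frac{1-\eta}{1+\eta},\qquad \Theta=\frac{1+|\eta|}{1-|\eta|},\qquad \widehat m=m\min\{1,\theta^2\},\qquad \widehat L=L\max\{1,\theta^2\}.$$

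Note that $\widehat L/\widehat m=\Theta^2\kappa$ and $1-\theta^2=4\eta/\omega^2$.

### 2.2. An equivalent exact conjugate gradient method.

Let $a_1<\dots<a_r$ be the eigenvalues of $A$ whose eigenspaces are not orthogonal to $g_0$. Let $\mu$ be the probability measure, with masses $w_i>0$ at the points $a_i$, such that

$$g_0^Tq(A)g_0=\|g_0\|^2\int q\,d\mu$$

for every function $q$ on the spectrum. Put $\Lambda=\operatorname{diag}(a_i)$ and $e=(\sqrt{w_1},\dots,\sqrt{w_r})^T$. Let $b_1\le\dots\le b_r$ be the eigenvalues of

$$\Lambda^{1/2}\{I-(1-\theta^2)ee^T\}\Lambda^{1/2}.$$

The eigenvalues of the matrix in braces belong to $\{1,\theta^2\}$, so $b_i\in[\widehat m,\widehat L]$. The determinant formula for a rank-one update gives

$$D(\zeta):=\prod_{i=1}^r\frac{\zeta-b_i}{\zeta-a_i}=1+(1-\theta^2)\sum_{i=1}^r\frac{w_ia_i}{\zeta-a_i}. \tag{2.3}$$

All residues of $D$ have the sign of $\eta$, so its zeros and poles interlace strictly. We have $b_1<a_1<\dots<b_r<a_r$ if $\eta>0$, and $a_1<b_1<\dots<a_r<b_r$ if $\eta<0$.

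Let $E\subset[\widehat m,\widehat L]$ be the union of the $r$ disjoint closed intervals with endpoints $a_i$ and $b_i$. Then $D<0$ in the interior of $E$. Since $D(0)=\theta^2$, we have

$$\int_E\frac{dt}{t}=2\log\Theta. \tag{2.4}$$

We define a measure on $E$ by

$$d\nu(t)=\frac{\omega}{2\pi|\eta|}\,\frac{\sqrt{-D(t)}}{t}\,dt. \tag{2.5}$$

The next lemma links $\nu$ to $\mu$. The identity has the shape of the loop equations of random matrix theory.

**LEMMA 2.2.** *The measure $\nu$ is a probability measure. For every polynomial $q$ in $t$ and $1/t$,*

$$\int q\,d\mu=(1-\eta)\int q\,d\nu+\eta\iint\frac{sq(s)-tq(t)}{s-t}\,d\nu(s)\,d\nu(t). \tag{2.6}$$

*Proof.* Let $S(\zeta)=\prod_i\{(\zeta-b_i)/(\zeta-a_i)\}^{1/2}$, with principal square roots. This function is holomorphic off $E$, with $S(\infty)=1$ and $S(0)=\theta$. In the interior of $E$ its boundary values are

$$S(t\pm \mathrm i0)=\mp \mathrm i\operatorname{sign}(\eta)\sqrt{-D(t)}.$$

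At the endpoints it grows at most like an inverse square root. Cauchy's formula therefore gives

$$S(\zeta)-1=\frac{\operatorname{sign}(\eta)}{\pi}\int_E\frac{\sqrt{-D(t)}}{\zeta-t}\,dt=\frac{2\eta}{\omega}\int\frac{t\,d\nu(t)}{\zeta-t}. \tag{2.7}$$

Setting $\zeta=0$ and using $\theta-1=-2\eta/\omega$, we obtain $\nu(E)=1$.

Now let

$$X(\zeta)=\int\frac{\zeta\,d\nu(t)}{\zeta-t},\qquad Y(\zeta)=\int\frac{\zeta\,d\mu(t)}{\zeta-t}.$$

Relations (2.7) and (2.3) become $\omega S=1-\eta+2\eta X$ and $\omega^2D=(1-\eta)^2+4\eta Y$. Since $S^2=D$, it follows that

$$Y=(1-\eta)X+\eta X^2.$$

Multiply this by $q(\zeta)/(2\pi \mathrm i\zeta)$, and integrate along a contour in the open right half-plane that surrounds $[\widehat m,\widehat L]$. The residue theorem gives (2.6). □

Let $\mathcal P_k$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$. Let $P_k\in\mathcal P_k$ be the orthogonal polynomial of degree $k$ for $\nu$. This normalization is possible because its zeros lie in $[\widehat m,\widehat L]$. We can now state the main result.

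**THEOREM 2.3.** *Let Assumption* 2.1 *hold. Then* 3FR *does not terminate, and $g_k=P_k(A)g_0$ for all $k$. Moreover,*

$$\frac{F_k}{F_0}=\min_{P\in\mathcal P_k}\frac{\int P(t)^2\,t^{-1}d\nu(t)}{\int t^{-1}d\nu(t)}\qquad(k\ge0), \tag{2.8}$$

*where the minimum is attained at $P_k$, and*

$$\frac{\|g_k\|^2}{\|g_0\|^2}=\omega\int P_k^2\,d\nu\qquad(k\ge1). \tag{2.9}$$

*Proof.* Scaling $x_0-x^*$ scales all $g_k$ and $d_k$ by the same factor, so we may take $\|g_0\|=1$.

We first recall the classical recurrences for $\nu$. Put

$$h_k=\int P_k^2\,d\nu,\qquad Z_k=-\sum_{j=0}^k\frac{P_j}{h_j},\qquad l_k=\int tZ_k^2\,d\nu.$$

Expanding a polynomial $Q$ in the $P_j$ shows that $\int Z_kQ\,d\nu=-Q(0)$ if $\deg Q\le k$. Hence $tZ_k$ is orthogonal to all polynomials of degree less than $k$. It has degree $k+1$ and vanishes at zero, so $tZ_k=c(P_{k+1}-P_k)$ for some $c$. Integrating against $Z_k$ gives $c=l_k$. Therefore $P_0=1$, $Z_0=-1$, and

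$$P_{k+1}=P_k+\frac{tZ_k}{l_k},\qquad Z_{k+1}=Z_k-\frac{P_{k+1}}{h_{k+1}}. \tag{2.10}$$

Next we apply (2.6) to three functions. For $q=P_k^2$ with $k\ge1$, the integrand of the double integral is

$$P_k(s)\cdot\frac{sP_k(s)-tP_k(t)}{s-t}+P_k(t)\cdot\frac{t\{P_k(s)-P_k(t)\}}{s-t}.$$

The first quotient, as a polynomial in $s$, has the same degree and leading coefficient as $P_k$. The same is true of the second quotient as a polynomial in $t$. By orthogonality each term integrates to $h_k$, and so

$$\int P_k^2\,d\mu=(1-\eta)h_k+2\eta h_k=\omega h_k\qquad(k\ge1). \tag{2.11}$$

For $q=tZ_k^2$, the integrand is

$$\{sZ_k(s)+tZ_k(t)\}\,\frac{sZ_k(s)-tZ_k(t)}{s-t}.$$

In either variable the quotient has the same degree and leading coefficient as $Z_k$. The double integral is thus $2l_k$, and

$$\int tZ_k^2\,d\mu=\omega l_k\qquad(k\ge0). \tag{2.12}$$

For $q=P_k^2/t$, the integrand is $\{P_k(s)+P_k(t)\}\{P_k(s)-P_k(t)\}/(s-t)$. The difference quotient has degree less than $k$ in either variable, so the double integral vanishes and

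$$\int P_k^2\,t^{-1}d\mu=(1-\eta)\int P_k^2\,t^{-1}d\nu\qquad(k\ge0). \tag{2.13}$$

We now show by induction that $g_k=P_k(A)g_0\ne0$ and $z_k=Z_k(A)g_0$. This is true for $k=0$. If it is true for $k$, then $z_k^TAz_k=\omega l_k$ by (2.12). Comparing (2.2) with (2.10) gives $g_{k+1}=P_{k+1}(A)g_0$. By (2.11), $\|g_{k+1}\|^2=\omega h_{k+1}>0$. Comparing (2.1) with (2.10) then gives $z_{k+1}=Z_{k+1}(A)g_0$. This completes the induction and proves (2.9).

Finally, $2F_k=g_k^TA^{-1}g_k$ is the left side of (2.13). Every $P\in\mathcal P_k$ has the form $P_k+tQ$ with $\deg Q<k$, and then

$$\int P^2t^{-1}d\nu=\int P_k^2t^{-1}d\nu+\int tQ^2d\nu.$$

This proves (2.8). □

With $\mu$ in place of $\nu$, formula (2.8) is the classical description of conjugate gradients with exact line searches. Thus the biased method inherits the full optimality property of exact conjugate gradients, for multiplication by $t$ on $L^2(\nu)$. By (2.4), the total logarithmic length of the new spectrum depends on $\eta$ alone. The matrix and the starting point only decide how this length is shared among the eigenvalues.

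### 2.3. Convergence analysis.

We can now insert the usual Chebyshev polynomials $T_k$ in (2.8). Define

$$\rho_*=\frac{\Theta\sqrt\kappa-1}{\Theta\sqrt\kappa+1}.$$

**COROLLARY 2.4.** *Let Assumption* 2.1 *hold. Then* 3FR *satisfies, for all $k$,*

$$F_k\le F_0\min_{P\in\mathcal P_k}\max_{t\in E}P(t)^2\le4\rho_*^{2k}F_0 \tag{2.14}$$

*and*

$$F_k\le\frac{\Theta^2L\|x_0-x^*\|^2}{2(2k+1)^2}. \tag{2.15}$$

*Proof.* The first inequality follows from (2.8). For the second, use the Chebyshev polynomial of $[\widehat m,\widehat L]$, normalized at zero.

To prove (2.15), take $\|g_0\|=1$ and put $\Delta=\|x_0-x^*\|$. With $u=(t/\widehat L)^{1/2}$, the polynomial $P(t)=(-1)^kT_{2k+1}(u)/((2k+1)u)$ belongs to $\mathcal P_k$. It satisfies $tP(t)^2\le\widehat L/(2k+1)^2$ on $E$. By (2.13) and the minimality of $P_k$,

$$2F_k\le\frac{\widehat L}{(2k+1)^2}\,(1-\eta)\int t^{-2}d\nu .$$

Applying (2.6) to $t^{-2}$ and $t^{-1}$ gives

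$$(1-\eta)\int t^{-2}d\nu=\Delta^2+\eta\left(\int t^{-1}d\nu\right)^2,\qquad (1-\eta)\int t^{-1}d\nu=\int t^{-1}d\mu\le\Delta.$$

If $\eta<0$, the first expression is at most $\Delta^2$, and $\widehat L=\Theta^2L$. If $\eta>0$, it is at most $\{1+\eta/(1-\eta)^2\}\Delta^2\le\Theta^2\Delta^2$, and $\widehat L=L$. □

The bound (2.14) also shows what remains of finite termination. For $|\eta|\le1/2$, each interval of $E$ has length $O(|\eta|)$ by (2.4). The choice $P(t)=\prod_i(1-t/a_i)^j$ then gives $F_{jr}\le(C|\eta|)^{2j}F_0$, where $C$ depends only on $A$.

To show that the factor $\Theta$ cannot be improved, we use a standard result [20, Theorems 3.1.1 and 4.1.1]. Let $E$ be a finite union of nondegenerate compact intervals, and let $G_E$ be the Green function of its complement with pole at infinity. If a finite measure on $E$ has an almost everywhere positive density, then its orthonormal polynomials $\pi_k$ satisfy

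$$|\pi_k(\zeta)|^{1/k}\to e^{G_E(\zeta)} \tag{2.16}$$

for $\zeta$ outside the convex hull of $E$.

**THEOREM 2.5.** *Under Assumption* 2.1*, the limit $\rho=\lim_{k\to\infty}F_k^{1/(2k)}$ exists for* 3FR *and equals $e^{-G_E(0)}$. For fixed $m$, $L$, and $\eta$, the supremum of $\rho$ over all dimensions, quadratics, and starting points is $\rho_*$.*

*Proof.* Let $\pi_j$ be the orthonormal polynomials of $t^{-1}d\nu$. By the Cauchy–Schwarz inequality, the minimum of the numerator in (2.8) is $\{\sum_{j\le k}\pi_j(0)^2\}^{-1}$. Since $G_E(0)>0$, the first assertion follows from (2.16). Corollary 2.4 gives $\rho\le\rho_*$.

For the lower bound, we first determine which sets $E$ occur. Take any finite union $E\subset(0,\infty)$ of disjoint nondegenerate compact intervals that satisfies (2.4). Let the $a_i$ be the right endpoints if $\eta>0$ and the left endpoints if $\eta<0$, and let the $b_i$ be the other endpoints. All residues of the product in (2.3) have the sign of $\eta$, so (2.3) defines numbers $w_i>0$. By (2.4) the product equals $\theta^2$ at zero, so $\sum_iw_i=1$. Hence $E$ arises from $A=\operatorname{diag}(a_i)$ and $g_0=(\sqrt{w_i})$. This problem is admissible if all $a_i$ lie in $[m,L]$.

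If $\eta>0$, choose $c\in(\widehat m,m)$ and put $\mathcal I=[c,L]$. If $\eta<0$, choose $c\in(L,\widehat L)$ and put $\mathcal I=[m,c]$. Let $T$ be the Chebyshev polynomial of degree $N\ge2$, transplanted from $[-1,1]$ to $\mathcal I$, and let

$$J=T^{-1}([-1/N,1/N])\subset \mathcal I.$$

The set of $\phi\in[0,\pi]$ with $|\cos N\phi|\le1/N$ has measure $2\arcsin(1/N)$. Thus the total length of $J$ tends to zero as $N\to\infty$. For large $N$ we can therefore choose $c'$ so that (2.4) holds for

$$E=[c',m]\cup J,\quad c'\in[\widehat m,c]\quad(\eta>0),\qquad\qquad E=J\cup[L,c'],\quad c'\in[c,\widehat L]\quad(\eta<0).$$

In both cases the endpoints $a_i$ lie in $[m,L]$.

Let $\kappa_c$ be the ratio of the right and left endpoints of $\mathcal I$, and put $\rho_c=(\sqrt{\kappa_c}-1)/(\sqrt{\kappa_c}+1)$. Then $|T(0)|\le\rho_c^{-N}$. The Green function decreases when the set grows, and $J$ is the preimage of $[-1,1]$ under the polynomial $NT$. Hence

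$$G_E(0)\le G_J(0)=\frac1N\operatorname{arccosh}(N|T(0)|)\le\frac{\log(2N)}{N}-\log\rho_c.$$

Letting $N\to\infty$ shows that the supremum is at least $\rho_c$. As $c$ tends to $\widehat m$ or $\widehat L$, respectively, $\rho_c$ tends to $\rho_*$. □

For $\kappa=1$ we have $\rho_*=|\eta|$, in agreement with the direct computation $g_{k+1}=-\eta g_k$.

## 3. Varying line search errors.

We now allow $\eta_k$ to change with $k$, and we allow $f$ to be nonquadratic.

*Assumption* 3.1.

1. The function $f$ is twice continuously differentiable, and $mI\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $m>0$. We put $\kappa=L/m$.
2. With $x^*$ the minimizer and $A=\nabla^2f(x^*)$, we have $\|\nabla^2f(x)-A\|\le M\|x-x^*\|$ for all $x$.

Quadratics correspond to $M=0$.

Our tool is a quantity that is conserved on quadratics when the error is constant. In the limiting case $\eta=1$, relations (2.1) and (2.2) describe a billiard inside a level ellipsoid. The following function is adapted from the classical integrals of that billiard (see Moser and Veselov [14]). For $\tau>0$, put $R=(I+\tau A)^{-1}$ and

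$$\Phi_\eta(g,z)=\left\{\tau\,(z^TARz)(g^TRg)+\left(g^TRz+\frac{1-\eta}{2}\right)^2\right\}^{1/2}.$$

**LEMMA 3.1.** *Let $g$ and $z$ be nonzero vectors, let $|\eta|<1$, and put $\omega=1+\eta$.*

(i) *If $g^Tz=-1$, then $\Phi_\eta(g+\omega Az/z^TAz,\ z)=\Phi_\eta(g,z)$.*

(ii) *If $g^Tz=\eta$, then $\Phi_\eta(g,\ z-\omega g/\|g\|^2)=\Phi_\eta(g,z)$.*

(iii) *For all $\eta'$ and $\xi$, we have $|\Phi_{\eta'}(g+\xi,z)-\Phi_\eta(g,z)|\le\frac12|\eta'-\eta|+\|z\|\|\xi\|$.*

(iv) *We have $\Phi_\eta(g,-g/\|g\|^2)\le1$.*

(v) *If $4\Phi_\eta(g,z)^2\le C$ for all $\tau>0$, then $\|g\|^2z^TAz\le CL$ and $\|z\|^2g^TA^{-1}g\le C/m$.*

*Proof.* Write $U=z^TARz$, $V=g^TRz$, and $W=g^TRg$. We use $\tau AR=I-R$ throughout.

(i) Replacing $g$ by $g+tAz$ adds $tU$ to $V$, and it adds $2t(g^Tz-V)+t^2(z^TAz-U)$ to $\tau W$. Thus $\Phi_\eta^2$ changes by

$$tU\,(2g^Tz+t\,z^TAz+1-\eta).$$

This vanishes when $g^Tz=-1$ and $t\,z^TAz=\omega$.

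(ii) Replacing $z$ by $z-tg$ adds $-tW$ to $V$, and it adds $-2t(g^Tz-V)+t^2(\|g\|^2-W)$ to $\tau U$. Thus $\Phi_\eta^2$ changes by

$$tW\,(-2g^Tz+t\|g\|^2-1+\eta).$$

This vanishes when $g^Tz=\eta$ and $t\|g\|^2=\omega$.

(iii) The number $\Phi_\eta(g,z)$ is the norm of the vector $(\sqrt{\tau U}R^{1/2}g,\ g^TRz+(1-\eta)/2)$. Adding $\xi$ to $g$ changes this vector by one of squared norm

$$\tau U\,\xi^TR\xi+(\xi^TRz)^2\le(\tau U+z^TRz)\,\xi^TR\xi\le\|z\|^2\|\xi\|^2.$$

The triangle inequality gives the claim.

(iv) Substitution gives $\Phi_\eta^2=(1-\eta)^2/4+\eta W/\|g\|^2\le(1+|\eta|)^2/4$.

(v) For $\tau=1/L$ we have $R\succeq I/2$ and $AR\succeq A/2$. For $\tau=1/m$ we have $\tau AR\succeq I/2$ and $R\succeq mA^{-1}/2$. In each case use $\Phi_\eta^2\ge\tau UW$. □

Thus, on a quadratic, $\Phi$ can grow only through *changes* in the line search error. This leads to the following theorem.

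**THEOREM 3.2.** *Let Assumption* 3.1 *hold. Suppose that* 3FR *performs $N$ iterations with steps satisfying* (1.3)*, and that*

$$\sum_{i=1}^{N-1}|\eta_i-\eta_{i-1}|\le v.$$

*Put $K=2(3+v)^2\sqrt\kappa/(1-\sigma^2)$, and assume that*

$$M\sqrt{2F_0}\le\frac{m^{3/2}}{32\kappa K}. \tag{3.1}$$

*Then*

$$F_k\le\frac{F_j}{1+(k-j)^2/K^2}\qquad(0\le j<k\le N). \tag{3.2}$$

*In particular, $F_k\le2^{-\lfloor k/\lceil K\rceil\rfloor}F_0$ for $k\le N$. For a quadratic, with $M=0$, condition* (3.1) *holds at every starting point.*

*Proof.* Put $\epsilon_k=M\sqrt{2F_k}/m^{3/2}$. By (1.3) the sequence $F_k$ decreases, so $\epsilon_k\le1/(32\kappa K)\le(1-\sigma^2)/8$. On the convex set $\{x:f(x)\le f(x_k)\}$ we have $\|x-x^*\|\le\sqrt{2F_k/m}$, and hence

$$\|\nabla^2f(x)-A\|\le m\epsilon_k,\qquad(1-\epsilon_k)A\preceq\nabla^2f(x)\preceq(1+\epsilon_k)A. \tag{3.3}$$

We draw three consequences. First, with $p=x^*-x_k$ we have $-F_k\ge g_k^Tp+\frac14p^TAp$, so

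$$F_k\le g_k^TA^{-1}g_k. \tag{3.4}$$

Second, let $\varphi(t)=f(x_k+tz_k)$ and $a=z_k^TAz_k$. Along the step, $\varphi'$ increases from $-1$ to $\eta_k$, and $|a/\varphi''-1|\le2\epsilon_k$. The substitution $s=\varphi'(t)$ gives

$$F_k-F_{k+1}=\int_{-1}^{\eta_k}\frac{-s}{\varphi''}\,ds\ge\frac1a\left(\frac{1-\eta_k^2}{2}-2\epsilon_k\right)\ge\frac{1-\sigma^2}{4z_k^TAz_k}. \tag{3.5}$$

Third, (2.2) holds with $A$ replaced by the mean Hessian $\bar A_k$ along the step. Define $\xi_k$ by $g_{k+1}=g_k+\omega_kAz_k/z_k^TAz_k+\xi_k$. With $u=z_k/\|z_k\|$, (3.3) gives

$$\|z_k\|\|\xi_k\|=\omega_k\left\|\frac{\bar A_ku}{u^T\bar A_ku}-\frac{Au}{u^TAu}\right\|\le2(\epsilon_k+\kappa\epsilon_k)\le4\kappa\epsilon_k.$$

Write $\phi_k=\Phi_{\eta_k}(g_k,z_k)$. Parts (i)–(iii) of Lemma 3.1 and (2.1) yield

$$\phi_{k+1}\le\phi_k+\tfrac12|\eta_{k+1}-\eta_k|+4\kappa\epsilon_k\qquad(k+1<N). \tag{3.6}$$

We prove by induction that $\phi_i\le(3+v)/2$ for all $i<N$ and all $\tau>0$, and we obtain (3.2) along the way. Part (iv) gives $\phi_0\le1$. Suppose that the bound holds for $i<k$, where $1\le k\le N$. Put $C=(3+v)^2$ and $z_{-1}=0$. By part (v), (2.1), (3.4), and (3.5), we have for $i<k$

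$$(F_i-F_{i+1})(\|z_i\|^2-\|z_{i-1}\|^2)\ge\frac{(1-\sigma^2)^2}{4CL},\qquad\|z_i\|^2F_i\le\frac Cm.$$

Take square roots in the first inequality and sum over $j\le i<k$. The Cauchy–Schwarz inequality gives

$$(F_j-F_k)\|z_{k-1}\|^2\ge(k-j)^2\frac{(1-\sigma^2)^2}{4CL}.$$

Since $\|z_{k-1}\|^2F_k\le C/m$, we obtain $F_j-F_k\ge(k-j)^2F_k/K^2$. Thus (3.2) holds for all indices up to $k$.

Up to that index, every $\lceil K\rceil$ iterations at least halve the error. Since $K\ge18$,

$$\sum_{i<k}\epsilon_i\le\frac{\lceil K\rceil\epsilon_0}{1-2^{-1/2}}\le4K\epsilon_0\le\frac1{8\kappa}.$$

If $k<N$, summing (3.6) gives $\phi_k\le1+v/2+1/2$. This completes the induction. □

For example, every monotone sequence of errors in $[-\sigma,\sigma]$ is covered with $v=2$, and no restart is needed. For arbitrary errors, restarts keep the variation bounded.

**COROLLARY 3.3.** *Let Assumption* 3.1 *hold, let $\sigma\le1/2$, and assume* (3.1) *with $v=2$. Suppose that* 3FR *is restarted with $d_k=-g_k$ every $\ell=\lceil1/\sigma\rceil$ iterations. Then, for any steps satisfying* (1.3) *and any $\varepsilon\in(0,1/2]$, it reaches $F_k\le\varepsilon F_0$ within*

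$$O\big((\sqrt\kappa+\sigma\kappa)\log(1/\varepsilon)\big)$$

*iterations. The implied constant is absolute.*

*Proof.* Within a cycle the variation is at most $2\sigma(\ell-1)<2$. Since $F_k$ decreases, Theorem 3.2 applies to every cycle, with $K\le67\sqrt\kappa$.

If $\ell\ge K$, then any $2\lceil K\rceil$ consecutive iterations contain $\lceil K\rceil$ consecutive iterations of one cycle, and these halve the error. If $\ell<K$, then each cycle divides the error by at least $1+\ell^2/K^2$. Hence $\lceil K^2/\ell^2\rceil$ cycles halve it, and they contain at most $K^2/\ell+\ell\le\sigma K^2+K$ iterations. □

Under these assumptions, a tolerance of order $\kappa^{-1/2}$ is therefore enough for the order $\sqrt\kappa$, however the errors are distributed.

## 4. Other choices of $\beta_k$ and $p_k$.

The preceding results do not follow from (1.5) alone. We first keep $p_k=g_k$ and change only $\beta_k$.

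**PROPOSITION 4.1.** *There are constants $\bar\omega\in(0,1)$ and $\bar c>0$ with the following property. Let $0<\omega\le\bar\omega$ and $\kappa\ge\bar c/\omega$, and let $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(1/\kappa,1)$. Consider* (1.4) *with $p_k=g_k$ and with $\beta_k=\beta_k^{PR}$ or $\beta_k=\beta_k^{PR+}$. Let every step be $\omega$ times the exact one. Then there is a starting point $x_0\ne0$ such that*

$$F_k\ge\tfrac12(1-6/\kappa)^{2k}F_0\qquad\text{for all }k.$$

*Proof.* Put $h=\sqrt{\omega/2}$ and $\lambda=1/(h^2\kappa)$. By (1.5), a gradient with nonzero first component and its search direction can be written as

$$g=\gamma\,(1,\ hu)^T,\qquad d=-\gamma\,(\chi,\ h(u+v))^T,\qquad \chi=1-h^2uv.$$

The steepest descent direction corresponds to $v=0$. Using primes for the next iteration, we compute

$$\alpha=\frac{2(1+h^2u^2)}{\lambda \chi^2+(u+v)^2},\qquad\frac{\gamma'}{\gamma}=1-\alpha \chi h^2\lambda,\qquad u'=\frac{\gamma}{\gamma'}\{u-\alpha(u+v)\},$$

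$$\beta^{PR}=-h^2\alpha\,\frac{\gamma'}{\gamma}\,\frac{\lambda \chi+u'(u+v)}{1+h^2u^2},\qquad v'=\beta\,\frac{\gamma}{\gamma'}\,\frac{u+v-\chi u'}{1+h^2u'^2}.$$

The map $(u,v)\mapsto(u',v')$ is odd, and $\alpha\chi$ is even. We may therefore follow the map $\Psi(u,v)=(-u',-v')$ instead.

Let $\mathcal B=[\frac34,\frac54]\times[-\frac18,\frac18]$. For either choice of $\beta$, the formulas are jointly continuous for $(u,v)\in\mathcal B$ and $(h,\lambda)$ near $(0,0)$. At $h=\lambda=0$ they give

$$\Psi(u,v)=\left(\frac2{u+v}-u,\ 0\right),\qquad\alpha \chi=\frac2{(u+v)^2}\le\frac{128}{25}.$$

By compactness there is an $\epsilon\in(0,1/2]$ such that the following hold whenever $0<h,\lambda\le\epsilon$:

- $0<\alpha \chi<6$ on $\mathcal B$;
- $\Psi(\mathcal B)$ lies in the strip $|v|\le\frac18$;
- $\Psi$ maps the left edge of $\mathcal B$ into $u>\frac54$, and the right edge into $u<\frac34$.

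We take $\bar\omega=2\epsilon^2$ and $\bar c=2/\epsilon$. Then $\kappa\ge8$.

Call a path in $\mathcal B$ crossing if it joins the left and right edges. By the last two properties, the image of a crossing path contains a crossing subpath. Starting from the path $v=0$, we obtain nested compact intervals of initial values $u_0$. A point of their intersection has its whole orbit under $\Psi$ in $\mathcal B$.

Along this orbit $\gamma_{k+1}/\gamma_k\ge1-6/\kappa$. Moreover, $F_k=\frac12\gamma_k^2(\kappa+h^2u_k^2)$ lies between $\frac12\kappa\gamma_k^2$ and $\kappa\gamma_k^2$. The result follows. □

Thus, for a fixed small $\omega$ and $\kappa\to\infty$, the Polak–Ribière member can need order $\kappa$ iterations to divide the error by four. With the same line search, 3FR needs $O(\sqrt\kappa)$.

We next consider the multistep method of [15, (3.7)–(3.8)], in which $p_k=d_{k-2}$. With exact steps and $k\ge2$, it takes $d_k=-g_k+\beta_k^{HS+}d_{k-1}$ if $g_k^Td_{k-2}\ne0$. Otherwise it takes $d_k=-g_k$, because $0^\dagger=0$. We let $d_1$ be the ordinary conjugate gradient direction. On quadratics the second case occurs at every other iteration, and the method becomes the optimum two-gradient method studied by Forsythe [8].

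**PROPOSITION 4.2.** *On a strictly convex quadratic with exact steps, the multistep method is the conjugate gradient method restarted every two iterations. For $\kappa>1$, $A=\operatorname{diag}(1,(1+\kappa)/2,\kappa)$, and $g_0=(1,\sqrt2,1)^T$, it satisfies*

$$F_{2j}=c^{-2j}F_0,\qquad c=1+\frac{8\kappa}{(\kappa-1)^2}.$$

*Proof.* Suppose that $d_k=-g_k$ and that $d_{k+1}$ is the conjugate gradient direction. Then $g_{k+2}$ is orthogonal to $d_k$, $d_{k+1}$, and $g_{k+1}$. Hence $d_{k+2}=-g_{k+2}$. Unless the method has terminated,

$$g_{k+3}^Td_{k+1}=-\alpha_{k+2}\,g_{k+2}^TAd_{k+1}=-\frac{\alpha_{k+2}}{\alpha_{k+1}}\|g_{k+2}\|^2\ne0.$$

Since $\beta_{k+3}^{HS}=\|g_{k+3}\|^2/\|g_{k+2}\|^2\ge0$, the direction $d_{k+3}$ is again the conjugate gradient direction. This proves the first assertion.

In the example, $P(t)=T_2((\kappa+1-2t)/(\kappa-1))/c$ belongs to $\mathcal P_2$. The vector $P(A)g_0=(1,-\sqrt2,1)^T/c$ is orthogonal to $g_0$ and $Ag_0$, so it equals $g_2$. The same computation applies to every cycle. □

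## 5. Conclusion.

For the three-term Fletcher–Reeves method on a strictly convex quadratic, a constant relative line search error $\eta$ is equivalent to an exact search on an explicitly broadened spectrum. In the worst-case linear rate, its cost is exactly the replacement of $\sqrt\kappa$ by $\sqrt\kappa(1+|\eta|)/(1-|\eta|)$. The order $\sqrt\kappa$ persists for strong Wolfe steps whose errors have bounded variation, globally for quadratics and locally under Assumption 3.1. It is not shared by all members of the family (1.4).

Two questions remain open. We have not shown that the term $\sigma\kappa$ in Corollary 3.3 is unavoidable for other restart rules. We also do not know whether the Polak–Ribière and Hestenes–Stiefel members keep the order $\sqrt\kappa$ when the constant error is small.
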